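# Streaming Linear Bandits: The Trade-off between Memory, Passes and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of stochastic linear bandits whose arms arrive in a stream. Each arm is a feature vector in $\mathbb R^d$, and the stream may be arbitrarily long. The learner makes $P$ passes, holds at most $m$ arms, and pulls only arms that it holds.

For *small-space algorithms*, we show that the minimax regret over $T$ pulls is
$$\widetilde\Theta\Big(d\sqrt T+T^{\alpha_P}\big(d^2/m^{4/(d-1)}\big)^{1-\alpha_P}\Big),\qquad \alpha_P=\frac{2^P}{2^{P+1}-1},$$
for all $d\ge2$, $m\ge2$, $P\ge1$ and $T\ge 4d^2$. Only powers of $\log T$ are hidden. Without features, memory is known to be almost useless until it holds a constant fraction of the arms. With features, memory trades against regret at a polynomial rate.

For algorithms with *unlimited side memory*, which are charged only for the arms they hold, we show that the exponent changes. For fixed $P$, fixed $d\ge 2P+2$ and a logarithmic number of slots, it is $\alpha_{2P-1}$, so every pass after the first counts twice.

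## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a learner pulls arms with unknown mean rewards and competes with the best arm. Classical algorithms keep every arm available throughout. This is impossible when the arms are too numerous to store, or when an arm that is let go cannot be recalled at will. Liau et al. (2018), Chaudhuri and Kalyanakrishnan (2020) and Assadi and Wang (2020) studied algorithms that keep only a few arms at a time.

Maiti, Patil and Khan (2020) found a dichotomy in this setting. With $n$ arms and $n$ slots the regret grows as $\sqrt T$. With one pass and $n-1$ slots it grows as $T^{2/3}$, a rate that two slots already achieve. Wang (2023) determined the dependence on $n$. Agarwal et al. (2022) showed that the exponent for $P$ passes is $\alpha_P$, and that $o(n/P^2)$ slots give the same exponent as $O(1)$ slots. Li et al. (2023) and He et al. (2025) completed the picture. In particular, for $2\le m\le n/2$ and large $T$, the minimax regret is $\widetilde\Theta(n^{1-\alpha_P}T^{\alpha_P})$, whatever the value of $m$.

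These rates grow polynomially with $n$. Hence a stream of unrelated arms that is much too long to store is also expensive to learn. The standard way to handle very many arms is to describe them by features. If the mean reward is linear in $d$ features and all arms are available, the minimax regret is $\widetilde\Theta(d\sqrt T)$, independently of $n$ (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020). We ask how much memory, and how many passes, this guarantee costs.

Other memory trade-offs are known for prediction with expert advice (Srinivas et al., 2022; Peng and Rubinstein, 2023) and for batched bandits (Huang et al., 2026). In those models every action remains available and only information is lost. Here the learner can lose the action itself.

### 1.1 Our Contribution

Let $R^*(T,d,m,P)$ be the minimax regret with $m$ slots and $P$ passes, as defined in Section 2.

**Theorem 1.** *For all $d\ge2$, $m\ge2$, $P\ge1$ and $T\ge4d^2$,*
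$$R^*(T,d,m,P)=\widetilde\Theta\Big(d\sqrt T+T^{\alpha_P}\big(d^2/m^{4/(d-1)}\big)^{1-\alpha_P}\Big).$$

Two slots therefore give regret $\widetilde O(d^{2-2\alpha_P}T^{\alpha_P})$ on a stream of any length, and $2^{O(d)}$ slots improve this by at most logarithmic factors. Beyond that point the regret falls polynomially in $m$. It reaches $\widetilde O(d\sqrt T)$ exactly when
$$m^{1/(d-1)}=\widetilde\Omega\Big((T/d^2)^{1/(8(2^P-1))}\Big).$$
For example, one pass in the plane has regret $\widetilde\Theta(\sqrt T+T^{2/3}/m^{4/3})$.

**Lower bound:** Maiti et al. force the learner to hurry by placing an arm that may be excellent at the end of the stream. We build a self-similar set of arms in $\mathbb R^d$ in which this happens at $P$ nested scales, without using new dimensions. Two difficulties arise that have no counterpart for unrelated arms. Every pull carries information about every scale, and after one pass the learner has seen which excellent arms exist. We handle the first by a geometric bound on information per unit of regret. For the second, we show that the learner cannot remember the one arm that will matter. Nested convex instances and augmented indexing were used earlier in lower bounds for streaming linear programming (Assadi et al., 2019), where there are no noisy observations.

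**Algorithm:** We pull an arriving arm while its possible regret is small relative to its uncertainty, and we keep a geometric sketch of the plausible best arms. Carrying an estimate of the best mean from pass to pass follows Liau et al. (2018) and Agarwal et al. (2022). The pulling rule is an information-ratio test in the spirit of Russo and Van Roy (2014). The sketch is Dudley's (1974) construction, in the nearest-neighbour form used by Chan (2006), applied in a norm learned from the rewards.

**Unlimited side memory:** Part of the streaming literature charges only for stored arms. For unrelated arms the exponent is $\alpha_P$ under either convention. Theorem 8 shows that the conventions differ for linear arms. For example, with two passes, unlimited side memory lowers the exponent from $4/7$ to $8/15$.

### 1.2 Notation

For an integer $k\ge1$ let $\alpha_k=1/(2-2^{-k})$, so that $1-\alpha_k=\alpha_k(1-2^{-k})$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive constants that may change from line to line. Outside Section 5 and Appendix B they are absolute. A tilde hides powers of $\log T$.

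## 2 Model and Problem Definition

Fix $d\ge2$ and $T\ge4d^2$. An instance consists of a finite stream of arms $x\in\mathbb R^d$ with $\|x\|\le1$, and an unknown $\theta$ with $\|\theta\|\le1$. The coordinates of the arms are multiples of $T^{-2}$, so each fits in a word of $O(\log T)$ bits. A pull of $x$ returns $\langle x,\theta\rangle$ plus independent, centred, 1-sub-Gaussian noise.

The algorithm makes $P$ passes and is told when each ends. Reading an arm reveals its features and places it in a slot. Reading does not count as a pull. Only arms in slots can be pulled, and a discarded arm is unavailable until it is read again.

**Definition 1 (Cumulative regret).** Let $\mu^*$ be the largest mean in the stream and let $\Delta(x)=\mu^*-\langle x,\theta\rangle$ be the *gap* of $x$. If the algorithm pulls $x_1,\dots,x_T$, its regret is $R(T)=\sum_t\Delta(x_t)$.

**Definition 2 (Space).** An algorithm has *space* $s$ if everything it keeps between steps, including the features of its stored arms, fits in $s$ bits. It may be randomized, and its computation within a step is unrestricted.

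We define $R^*(T,d,m,P)$ as the least worst-case value of $\mathbb E[R(T)]$ over $P$-pass algorithms with $m$ slots and space $C(md+d^2)\log T$, for a fixed, sufficiently large $C$. This is room for the stored features and a few $d\times d$ matrices.

Our algorithms allow the order to change between passes. Our lower bounds use standard Gaussian noise and one fixed order, and they give the algorithm its stream position, pass number and pull count for free. We assume that after its $T$-th pull an algorithm reads through any remaining passes.

## 3 Regret Lower Bound

**Theorem 2.** *Every $P$-pass algorithm with space $s\ge\log T$ has an instance on which*
$$\mathbb E[R(T)]\ \ge\ c\,d\sqrt T+c\,P^{-13}\,T^{\alpha_P}\big(d^2/s^{4/(d-1)}\big)^{1-\alpha_P}.$$

The proof uses two lemmas. Lemma 3 constructs the stream. Lemma 4 shows that the algorithm forgets whether the relevant good arm is in it. The standard results that we quote are stated in Appendix A.

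### 3.1 The hard stream

Take the complete $B$-ary tree of depth $P$. Every node has a *flag arm*, which is present or absent. An absent flag is replaced in the stream by the zero vector. Every leaf $J$ also has a *base arm* and a parameter $\theta_J$.

The block of a leaf is its base arm followed by its flag. The block of an internal node consists of the blocks of its children, in order, followed by its own flag. The stream is the block of the root.

**Lemma 3.** *Let $B\ge2$ and $0<\sigma\le1$, and put*
$$\tau=\frac{\sigma B^{-4/(d-1)}}{3200^2},\qquad w_k=\tau^{1-2^{-k}}\quad(0\le k\le P).$$
*Suppose $100\sqrt d/T^2\le\sigma\le w_P$. We can choose the arms, the parameters, and for each node $v$ a point $\theta_v$ and an origin-centred ellipsoid $E_v$, so that the following holds. Let $v$ have depth $k$, let the flags of its proper ancestors be absent, and let the parameter be $\theta_J$ for a leaf $J$ in the subtree of $v$. Then:*

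*(a) If the flag of $v$ is present, its mean exceeds that of every other arm by at least $w_k/10$.*

*(b) We have $\theta_J\in\theta_v+E_v$. With $h_v(x)=\max_{y\in E_v}\langle x,y\rangle$, every arm satisfies*
$$h_v(x)^2\le5\sigma\big(w_k+\Delta(x)\big).$$

*Proof.* Write vectors as $(u,t)\in\mathbb R^{d-1}\times\mathbb R$, let $\mathbf e=(0,1)$, and define
$$K(w)=\Big\{\frac{\|u\|^2}{w}+\frac{t^2}{w^2}\le1\Big\},\qquad E^k=\Big\{\frac{\|u\|^2}{\sigma}+\frac{t^2}{\sigma w_k}\le1\Big\}.$$
Since $\sigma\le w_k\le1$, we have $E^k\subseteq K(w_k)$.

We work from the leaves upwards, with all flags present. When a node $v$ of depth $k$ is built, its arms will lie in $\mathbf e+K(w_k)$ and its parameters in $\mathbf e+E^k$. At that time we set $\theta_v=\mathbf e$ and $E_v=E^k$, and the flag of $v$ is $(1+w_k)\mathbf e$. Later changes of coordinates act on $\theta_v$ and $E_v$ as they act on parameters. They all preserve inner products between arms and parameters, and hence the values $h_v(x)$.

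At a leaf, the base arm and the parameter are both $\mathbf e$. So under $\theta_J$ the base arm of $J$ has mean 1, and $\Delta(x)\ge1-\langle x,\theta_J\rangle$ for every arm.

*Building a node of depth $k<P$.* Put $a=\sqrt{\sigma w_k}/32$ and $w=w_{k+1}=aB^{-2/(d-1)}/100$. By a volume argument, the ball of radius $\sqrt a$ in $\mathbb R^{d-1}$ contains points $u_1,\dots,u_B$ at mutual distance at least $\sqrt a\,B^{-1/(d-1)}=10\sqrt w$. Let $n_j=(u_j,\sqrt{1-\|u_j\|^2})$. Rotate the arms and parameters of child $j$ by a rotation $O_j$ with $O_j\mathbf e=n_j$.

A vector in $O_jK(w)$ has norm at most $\sqrt w$, and its last coordinate is at most $w+\sqrt{wa}\le a$ in absolute value. Thus $O_jK(w)$ and $n_j-\mathbf e$ both lie in
$$D=\{\|u\|\le\sqrt a,\ |t|\le a\}.$$
All rotated arms and parameters therefore lie in $\mathbf e+2D$.

Now multiply the $u$-part of each arm by $\lambda=\sqrt{w_k/(16a)}$, and divide the $u$-part of each parameter by $\lambda$. For arms, this maps $2D$ into
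$$\{\|u\|\le\sqrt{w_k}/2,\ |t|\le w_k/16\}\subseteq K(w_k).$$
For parameters, it maps $2D$ into
$$\{\|u\|\le\sqrt\sigma/4,\ |t|\le\sqrt{\sigma w_k}/16\}\subseteq E^k.$$
This establishes the required containments. It also shows that the ellipsoid of each child lies inside that of its parent.

*Arms in the block of $v$.* Let $\theta$ be a parameter below $v$. If $v$ is internal, its flag has mean at least $(1+w_k)(1-2a)\ge1+w_k-4a$. Every other arm of the block has mean at most $4a+(1+2a)^2\le1+9a$. As $13a\le w_k/2$, the flag's mean exceeds both these means and the value 1 by at least $w_k/2$. The same conclusion is immediate at a leaf. Moreover, every $x=(u,t)\in\mathbf e+K(w_k)$ satisfies
$$h_v(x)^2=\sigma\|u\|^2+\sigma w_kt^2\le5\sigma w_k.$$

*Arms in a sibling's block.* Let $x$ belong to child $i$ and $\theta$ to child $j\ne i$ of the same node. Use the coordinates just after the rotations, and put $\ell=\|n_i-n_j\|\ge10\sqrt w$. Write $x=n_i+y$ and $\theta=n_j+y'$. Then $\|y\|,\|y'\|\le\sqrt w$ and $|\langle y,n_i\rangle|,|\langle y',n_j\rangle|\le w$, so
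$$\langle x,\theta\rangle\le1-\ell^2/2+2(w+\ell\sqrt w)+w\le1-\ell^2/4.$$
The distance from $x$ to the line through $n_j$ is at most $\ell+\sqrt w$, and $\|x\|\le2$. Writing $v'$ for child $j$, we get
$$h_{v'}(x)^2\le\sigma(\ell+\sqrt w)^2+4\sigma w\le2\sigma\ell^2\le8\sigma\Delta(x).$$
Since the ellipsoids are nested, the same bound holds for every node below $v'$.

An arm outside the block of $v$ is either the flag of a proper ancestor, or lies in the block of a sibling of $v$ or of one of its ancestors. Zero vectors have mean 0 and $h_v=0$. Hence all arms are covered.

*Normalization.* At the root all arms and parameters have norm at most 2. Halve them, together with the points $\theta_v$ and the ellipsoids. Then (a) holds with $w_k/8$, and (b) holds with $2$ in place of $5$.

Finally, round the coordinates of the arms towards zero to multiples of $T^{-2}$. Each arm moves by at most $\sigma/100$. Differences of means change by at most $\sigma/50$. Each $h_v(x)$ changes by at most $\sigma^{3/2}/100$, because every $E_v$ lies in the ball of radius $\sqrt\sigma$. As $\sigma\le w_k$, both claims follow. ∎

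### 3.2 What the algorithm forgets

Set
$$q=\frac1{2(P+1)},\qquad\eta=\frac{q^2}6,\qquad B=\Big\lceil Ce^{2d}\eta^{-2}\big(s+d^2(d+\ln(1/\eta))\big)\Big\rceil.\tag{1}$$
Choose a uniformly random leaf $J$, with path $v_0,\dots,v_P=J$ from the root, and use the parameter $\theta_J$. Independently, make each flag present with probability $q$. Let $Z_v$ indicate that the flag of $v$ is present.

For $0\le k<P$, let $t_k$ be the moment in pass $k+1$ just before the flag of $v_k$ is read. Let $t_{-1}$ and $t_P$ be the start and the end of the run. *Segment $k$* is the part of the run between $t_{k-1}$ and $t_k$. The flag of $v_k$ is not read in segment $k$.

Let $A_k$ be the event that $\sum h_{v_k}(x_t)^2\le d^2$, where the sum is over the pulls before $t_k$. Let $A_{-1}$ be the sure event. Given numbers $N_0,\dots,N_P$, let $Y_k$ indicate that all of the following occur:

- the flags of $v_0,\dots,v_{k-1}$ are absent;
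- $A_{k-1}$ holds;
- at $t_{k-1}$, no stored arm equals the nonzero flag vector of $v_k$;
- segment $k$ contains more than $N_k$ pulls.

**Lemma 4.** *For every $0\le k\le P$, we have $\mathbb E[(q-Z_{v_k})Y_k]\le2\eta$.*

*Proof.* For $k=0$ the two factors are independent and the expectation is zero. Let $k\ge1$. Condition on $v=v_{k-1}$ and on all flags except those of its children. We may assume that the flags of $v$ and its ancestors are absent. Write $Z=(Z_1,\dots,Z_B)$ for the indicators of the children, and $j=j(J)$ for the index of $v_k$.

Let $H$ be the history up to $t_{k-1}$. Let $W$ be the memory and pull count at that moment, which take at most $2^s(T+1)$ values. Segment $k$ reads none of the flags of children $j,\dots,B$. Hence
$$\mathbb E[Y_k\mid H,J,Z]=\mathbf 1_{A_{k-1}}\,\phi(W,J,Z_{<j})$$
for a function $\phi$ with values in $[0,1]$.

*Step 1: a reference law that does not depend on $J$.* Write $E_v=\{Fz:\|z\|\le1\}$, so that $h_v(x)=\|F^\top x\|$. Let $Q_Z$ be the law of $H$ when the parameter is $\theta_v+F\zeta$ with $\zeta\sim\mathcal N(0,I/d)$.

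Let $r_t$ denote the rewards in $H$. Up to a term free of $z$, the log-likelihood of the parameter $\theta_v+Fz$ is
$$\psi(z)=-\tfrac12\sum_t\big(r_t-\langle x_t,\theta_v+Fz\rangle\big)^2.$$
Its Hessian has trace $-\sum_th_v(x_t)^2$. For $\|z\|\le1$, a Gaussian shift and Jensen's inequality give, on $A_{k-1}$,
$$\mathbb E_\zeta e^{\psi(\zeta)}=\mathbb E_\zeta e^{\psi(z+\zeta)-d\langle z,\zeta\rangle-d\|z\|^2/2}\ge\exp\Big(\psi(z)-\frac{d^2}{2d}-\frac d2\Big)=e^{\psi(z)-d}.$$
This is the mixture argument of Kakade and Ng (2004).

By Lemma 3(b), $\theta_J=\theta_v+Fz_J$ with $\|z_J\|\le1$. The density of the true law of $H$ with respect to $Q_Z$ is
$$L_H(J)=e^{\psi(z_J)}\big/\,\mathbb E_\zeta e^{\psi(\zeta)},$$
and it is at most $e^d$ on $A_{k-1}$. Therefore the conditional expectation to be bounded equals
$$\mathbb E_Z\,\mathbb E_{H\sim Q_Z}\Big[\mathbf 1_{A_{k-1}}\,\mathbb E_J\big[L_H(J)\,(q-Z_j)\,\phi(W,J,Z_{<j})\big]\Big].\tag{2}$$

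*Step 2: there are few likelihood functions.* Bounded density alone is not enough, because the algorithm may choose its pulls according to $Z$. However, every $L_H$ is the exponential of a quadratic polynomial in $z_J$. Such polynomials form a vector space of dimension at most $2d^2$.

By Fact A.1, there is a fixed family $\mathcal F$ of functions from the leaves below $v$ to $[0,e^d]$, with
$$\ln|\mathcal F|\le Cd^2\big(d+\ln(1/\eta)\big),$$
such that on $A_{k-1}$ some $f\in\mathcal F$ has $\mathbb E_J|L_H(J)-f(J)|\le\eta$. So (2) is at most
$$\eta+\mathbb E_Z\max_{W,\,f\in\mathcal F}\Big|\mathbb E_J\big[f(J)(q-Z_j)\phi(W,J,Z_{<j})\big]\Big|.$$

*Step 3: a maximal inequality.* For fixed $W$ and $f$, the inner expectation has the form $\sum_{i=1}^B(q-Z_i)b_i(Z_{<i})$ with $0\le b_i\le e^d/B$. This is a sum of martingale differences. By Fact A.2, the expected maximum is at most
$$e^d\sqrt{\frac{\ln\big(2^{s+1}(T+1)|\mathcal F|\big)}{2B}},$$
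which is at most $\eta$ by (1). ∎

### 3.3 Proof of Theorem 2

Fact A.3 gives the term $cd\sqrt T$. With $B$ as in (1), put
$$\rho_0=T^{\alpha_P}\big(d^2B^{-4/(d-1)}/3200^2\big)^{1-\alpha_P}.$$
Since $B^{1/(d-1)}\le CP^5s^{1/(d-1)}$ and $1-\alpha_P\le1/2$, it suffices to prove a lower bound of $c\rho_0/P^3$.

By Fact A.3 again, we may assume $T\ge100$ and $\rho_0\ge d\sqrt T$. Take $\sigma=d^2/\rho_0$. Then $Tw_P=\rho_0\le T$ and $d^2/T\le\sigma\le w_P\le1$, so Lemma 3 applies.

Suppose the expected regret is at most $\rho=c_0\rho_0/P^3$ on every instance, where $c_0$ is a small constant. Take $N_k=10\rho/(\eta w_k)$.

If $Y_k=Z_{v_k}=1$, the flag of $v_k$ is present but unavailable throughout segment $k$. By Lemma 3(a), the regret is then at least $\rho/\eta$. This has probability at most $\eta$ by Markov's inequality. Lemma 4 now gives
$$\mathbb P(Y_k=1,\ Z_{v_k}=0)\le3\eta/q.$$
These probabilities sum over $k$ to at most $1/4$. All flags on the path are absent with probability at least $1/2$, and $R(T)>8\rho$ with probability at most $1/8$. So there is an outcome in which all flags on the path are absent, every $Y_k$ is zero, and $R(T)\le8\rho$.

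In this outcome the first and third conditions defining $Y_k$ hold for every $k$. For the third, note that by Lemma 3(a) no other arm equals the flag vector of $v_k$. Thus $A_{k-1}$ implies that segment $k$ has at most $N_k$ pulls.

If each segment $i\le k$ has at most $N_i$ pulls, Lemma 3(b) gives
$$\sum_{\text{pulls before }t_k}h_{v_k}(x_t)^2\le5\sigma\Big(w_k\sum_{i\le k}N_i+8\rho\Big)\le CP^3\sigma\rho\le d^2,$$
which is $A_k$. By induction, every segment $k$ has at most $N_k$ pulls. Hence
$$T\le\sum_kN_k\le CP^3\rho/w_P=Cc_0T,$$
a contradiction for small $c_0$. ∎

## 4 A Matching Algorithm

The algorithm maintains one ridge regression over all its pulls. It rounds each reward to an adjacent integer at random, without bias, and stores $V=I+\sum x_tx_t^\top$ and $b=\sum r_tx_t$ exactly. The rounded noise is 2-sub-Gaussian. Define
$$\hat\theta=V^{-1}b,\qquad\beta=1+2\sqrt{2\ln T+d\ln(1+T/d)},\qquad\omega(x)=\beta\|x\|_{V^{-1}}.$$

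By Fact A.4 and a tail bound, with probability at least $1-2/T$ all rewards are $O(T)$ in absolute value and, at all times,
$$|\langle x,\hat\theta-\theta\rangle|\le\omega(x)\quad\text{for all }x\in\mathbb R^d.\tag{3}$$
We work on this event, where $V$ and $b$ occupy $O(d^2)$ words. Outside it the algorithm may act arbitrarily, at an expected cost of $O(1)$. With $\omega$ evaluated just before each pull, Fact A.4 also gives
$$\sum_t\omega(x_t)^2\le\Gamma:=2\beta^2d\ln(1+T/d)=O(d^2\log^2T).\tag{4}$$

The algorithm keeps an upper estimate $U$ of $\mu^*$. It uses a procedure Retain, and an associated number $M$, from Lemma 7 below. If the best arm has been measured to accuracy $a$, Retain keeps an arm of gap $O(a/M)$.

**Algorithm 1** (parameter $\sigma\le1$; stop after $T$ pulls)

1. Set $U=1$ and $g_0=1$.
2. For $p=1,\dots,P$, perform Steps 3 to 6.
3. Set $a_p=4\sqrt{\sigma g_{p-1}}$ and $g_p=\max\{\sigma,8a_p/M\}$. Start Retain$(a_p)$ with empty slots.
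4. For each arriving arm $x$, pull $x$ while $\omega(x)^2>\sigma\big(U-\langle x,\hat\theta\rangle+\omega(x)\big)$. Then offer $x$ to Retain.
5. Let $y$ be the retained arm that maximizes $\langle y,\hat\theta\rangle+\omega(y)$. If $p=P$ or $\omega(y)>g_p$, pull $y$ and repeat this step.
6. Set $U=\langle y,\hat\theta\rangle+\omega(y)+g_p$, rounded up to a multiple of $\sigma$.

**Theorem 5.** *For a suitable $\sigma$, Algorithm 1 uses $m$ slots and $O(d^2)$ further words, and*
$$\mathbb E[R(T)]\le Cd\sqrt T\log T+C\,T^{\alpha_P}\big(d^2/m^{4/(d-1)}\big)^{1-\alpha_P}\log^3T.$$

We first give the geometric construction, then the procedure Retain, and then the regret analysis.

**Lemma 6 (after Dudley, 1974; Chan, 2006).** *Let $|\cdot|$ be a norm on $\mathbb R^d$ induced by an inner product, and let $x_0\in\mathbb R^d$, $r>0$ and $0<\varepsilon\le1/2$. There is a set $\mathcal N$ of at most $(C/\varepsilon)^{d-1}$ points with the following property. For every $x$ with $|x-x_0|\le r$ and every linear functional $f$ of norm at most 1, some $z\in\mathcal N$ satisfies*
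$$|y-z|\le|x-z|\ \Longrightarrow\ f(y)\ge f(x)-\varepsilon^2r\qquad\text{for all }y.$$

*Proof.* Let $\mathcal N$ be an $\varepsilon r$-net of the sphere of radius $2r$ about $x_0$. We may assume that $f$ is the inner product with a unit vector $\nu$. The ray from $x$ in direction $\nu$ meets the sphere at distance at least $r$. Take $z\in\mathcal N$ within $\varepsilon r$ of that point. Then $z-x=t\nu+\xi$ with $t\ge r/2$, $\xi\perp\nu$ and $|\xi|\le\varepsilon r$. Hence
$$f(z)-f(y)\le|z-x|\le t+\frac{|\xi|^2}{2t}\le f(z)-f(x)+\varepsilon^2r.\qquad∎$$

**Lemma 7.** *There are a number $M\ge\max\{1,\ c\,m^{2/(d-1)}/\log^2T\}$ and, for $a\ge1/T$, a procedure Retain$(a)$ that makes no pulls and uses $m-1$ slots and $O(d^2)$ words. If a best arm $x^*$ has $\omega(x^*)\le a$ when it is offered, then at the end of the pass Retain holds an arm of gap at most $8a/M$.*

*Proof.* Let $\varepsilon=Cm^{-1/(d-1)}\log T$ for a large $C$.

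Suppose first that $\varepsilon>1/2$, and take $M=1$. When $x$ is offered, compute $\langle x,\hat\theta\rangle-\omega(x)$ and round it down to a multiple of $a$. Keep the arm with the largest such value. By (3), its gap is at most $3a$.

Now suppose that $\varepsilon\le1/2$, and take $M=\varepsilon^{-2}$. Divide the pass into epochs. Each epoch begins by recording the current regression, whose quantities we denote by $V_0,\hat\theta_0,\omega_0$. When an arm is offered and $\det V>2\det V_0$, a new epoch begins with that arm. Since $\det V\le(1+T/d)^d$, there are $O(d\log T)$ epochs. Whenever an arm is processed we have $V_0\preceq V\preceq2V_0$, so $\omega_0\le\sqrt2\,\omega$.

Within an epoch, ignore $x$ if $\omega_0(x)>2a$. Otherwise assign it to bucket $\lfloor\langle x,\hat\theta_0\rangle/a\rfloor$. Keep only the buckets whose index is within 4 of the largest index seen in that epoch. An admitted arm has estimate at most $\mu^*+2a$, and $x^*$ is admitted with estimate at least $\mu^*-2a$. So the bucket of $x^*$ is kept.

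Use the norm
$$|y|^2=\omega_0(y)^2+\langle y,\hat\theta_0\rangle^2.$$
By (3), $|\langle y,\theta\rangle|\le\sqrt2\,|y|$. Each bucket has diameter at most $\sqrt{17}\,a\le5a$. Apply Lemma 6 to each bucket, with $x_0$ its first arm and $r=5a$. For each $z\in\mathcal N$, reserve a slot for the arm of the bucket nearest to $z$. One arm may fill several slots. Arms held at the end of an epoch stay until the pass ends.

Lemma 6, with $x=x^*$ and $f=\langle\cdot,\theta\rangle/\sqrt2$, yields a retained arm of gap at most $5\sqrt2\,a\varepsilon^2\le8a/M$. The number of slots is $O(d\log T)(C/\varepsilon)^{d-1}$, which is at most $m-1$ by the choice of $\varepsilon$. The nets need not be stored, since they are determined by the recorded regression and at most five centres. ∎

*Proof of Theorem 5.* We claim that $\mu^*\le U\le\mu^*+4g_{p-1}$ at the start of pass $p$. This holds for $p=1$.

Assume it for pass $p$. When a best arm $x^*$ is offered, (3) and the stopping rule of Step 4 give
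$$\omega(x^*)^2\le\sigma\big(4g_{p-1}+2\omega(x^*)\big).$$
So $\omega(x^*)\le2\sigma+2\sqrt{\sigma g_{p-1}}\le a_p$. By Lemma 7, some retained arm has gap at most $g_p$. Every $y$ chosen in Step 5 therefore satisfies
$$\langle y,\hat\theta\rangle+\omega(y)\ge\mu^*-g_p,\qquad\Delta(y)\le g_p+2\omega(y).$$
In Step 6 we have $\omega(y)\le g_p$, so $\mu^*\le U\le\mu^*+3g_p+\sigma$. This proves the claim.

A pull in Step 4 has gap at most $U-\langle x,\hat\theta\rangle+\omega(x)<\omega(x)^2/\sigma$. A pull in Step 5 with $\omega(y)>g_p\ge\sigma$ has gap at most $3\omega(y)\le3\omega(y)^2/\sigma$. Every other pull has gap at most $3g_P$. By (4),
$$R(T)\le3\Gamma/\sigma+3Tg_P.$$

Put $\kappa=1024\sigma/M^2$. Step 3 reads $g_p=\max\{\sigma,\sqrt{\kappa g_{p-1}}\}$, so $g_p=\max\{\sigma,\kappa^{1-2^{-p}}\}$ by induction. We may assume $\Gamma\le T$, as the theorem is otherwise trivial. Choose
$$\rho=\sqrt{\Gamma T}+T^{\alpha_P}(\Gamma/M^2)^{1-\alpha_P},\qquad\sigma=\Gamma/\rho\in[1/T,1].$$
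Then $T\sigma\le\rho$ and $T(\sigma/M^2)^{1-2^{-P}}\le\rho$. Hence $R(T)=O(\rho)$, and the bounds on $\Gamma$ and $M$ finish the proof. ∎

*Proof of Theorem 1.* Theorem 5 is the upper bound. For the lower bound, apply Theorem 2 with $s=C(md+d^2)\log T$, for which $s^{1/(d-1)}=O(m^{1/(d-1)}\log T)$. If $P\le\log_2\log_2T$, the factor $P^{-13}$ is absorbed by the tilde. For larger $P$, the second term of the formula is $O(d\sqrt T)$. ∎

## 5 Unlimited Side Memory

Lemma 4 relies on the algorithm forgetting features. Suppose now that it remembers everything it has seen, but can still pull only the arms in its $m$ slots. It can then estimate $\mu^*$ accurately even when it has discarded the best arm. In this section constants may depend on $d$ and $P$.

**Theorem 8.** *With unlimited side memory:*

*(a) If $m\ge C\log T$, some $P$-pass algorithm has expected regret $\widetilde O(T^{\alpha_{2P-1}})$.*

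*(b) If $d\ge2P+2$, every $P$-pass algorithm has expected regret $\Omega(T^{\alpha_{2P-1}}/m^2)$ on some instance.*

Part (b) is proved in Appendix B.

*Proof of (a).* Take $\sigma=T^{-\alpha_{2P-1}}$. Keep the pulling rule of Step 4, the invariant $\mu^*\le U\le\mu^*+4g_{p-1}$, and the value $a=a_p=4\sqrt{\sigma g_{p-1}}$. As before, a best arm leaves the pulling loop with $\omega(x^*)\le a$.

After the loop, ignore $x$ if $\omega(x)>a$. Otherwise record its features in bucket $\lfloor\langle x,\hat\theta\rangle/a\rfloor$. Keep the buckets whose index is within 2 of the largest. By (3), the bucket of $x^*$ survives, and every arm in a bucket that survives the pass has gap at most $5a$.

Each bucket maintains $G=T^{-2}I+\sum yy^\top$, where the sum is over its stored arms. It stores its first arm, and each later arm with $x^\top G^{-1}x>1$, as in Woodruff and Yasuda (2022). Each such arm at least doubles $\det G$, so $O(\log T)$ arms are stored. Every arm of the bucket, stored or not, satisfies $xx^\top\preceq G$.

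After pass $p<P$, pull each stored arm $y$ while $\omega(y)^2>\sigma a$. Each pull has gap at most $5a\le5\omega(y)^2/\sigma$. Afterwards, every arm $x$ of a surviving bucket has
$$\omega(x)^2\le\beta^2\operatorname{tr}(V^{-1}G)=O(\sigma a\log T).$$
Let $U$ be the largest value of $\langle x,\hat\theta\rangle+\omega(x)$ over these arms, computed from the recorded features. This restores the invariant with $g_p=C\sqrt{\sigma a_p\log T}$.

After pass $P$, pull any stored arm. By (4), the total regret is at most $5\Gamma/\sigma+5Ta_P$. The recursion gives $a_P=\widetilde O(\sigma^{1-2^{1-2P}})$, so both terms are $\widetilde O(T^{\alpha_{2P-1}})$. ∎

## 6 Conclusion

We have determined, up to powers of $\log T$, how the regret of streaming linear bandits depends on the horizon, the dimension, the memory and the number of passes. The dichotomy of Maiti et al. becomes a polynomial trade-off, governed by the rate $m^{-2/(d-1)}$ at which $m$ points approximate a convex body. We have also shown that remembering an arm and holding it are different resources once the arms share structure.

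Two questions remain. The hard stream of Theorem 2 has $O(B^P)$ arms, and the best trade-off for much shorter streams is open. With unlimited side memory, we have not determined the dependence on $m$, or the multi-pass exponent when $d<2P+2$.

## A Important Inequalities

**Fact A.1** (Haussler, 1995; Anthony and Bartlett, 1999, Chapters 11 and 18). Let $\mathcal G$ be a class of functions from a finite set to $[0,1]$, each of the form $e^g$ with $g$ in a fixed vector space of dimension $p$. Then $\mathcal G$ has pseudo-dimension at most $p$. Consequently, for $0<\epsilon\le1$, it has an $\epsilon$-cover by $[0,1]$-valued functions, in $L^1$ of the uniform measure, of size at most $e(p+1)(2e/\epsilon)^p$.

**Fact A.2** (Azuma–Hoeffding maximal inequality). Suppose each of $X_1,\dots,X_N$ is a sum of $B$ martingale differences, and each difference lies, given the past, in an interval of length $b$. Then $\mathbb E\max_i|X_i|\le b\sqrt{B\ln(2N)/2}$.

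**Fact A.3** (Lattimore and Szepesvári, 2020, Theorem 24.1). With arms $\{\pm1\}^d$ and standard Gaussian noise, every algorithm has expected regret at least $cd\sqrt T$ for some $\theta\in\{\pm T^{-1/2}\}^d$.

To place this instance in our model, choose a multiple $\lambda$ of $T^{-2}$ in $[1/(2\sqrt d),1/\sqrt d]$. Multiply the arms by $\lambda$ and divide $\theta$ by $\lambda$. All norms are then at most 1, because $T\ge4d^2$.

**Fact A.4** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemmas 10 and 11). Suppose $\|x_t\|,\|\theta\|\le1$ and the noise is conditionally 2-sub-Gaussian. With $V,\hat\theta,\beta$ as in Section 4, with probability at least $1-1/T$ we have $\|\hat\theta-\theta\|_V\le\beta$ at all times up to $T$. Deterministically, $\det V\le(1+T/d)^d$ and $\sum_{t\le T}\|x_t\|^2_{V_{t-1}^{-1}}\le2d\ln(1+T/d)$.

## B Omitted Proof from Section 5

*Proof of Theorem 8(b).* We arrange the stream in layers, as Agarwal et al. (2022) do. Here each layer hides two things: the identity of its best arm, and whether that arm beats the other layers.

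Our vectors have norms bounded in terms of $P$. Shrinking them to norm at most 1 costs a constant factor in the lower bound. Rounding the features changes the law of the run by $O(T^{-3/2})$ in total variation, and hence the regret by $O(1)$. We omit both adjustments, since Fact A.3 absorbs additive constants.

*The instance.* Put $\delta=1/(8P)$, $B=8Pm$ and $\gamma=1-\cos(2\pi/B)=\Theta(m^{-2})$. Let $z_1,\dots,z_B$ be equally spaced unit vectors in $\mathbb R^2$. With $\sigma=T^{-\alpha_{2P-1}}$, define
$$w_0=1,\qquad a_k=\sqrt{\sigma w_{k-1}},\qquad w_k=\sqrt{\sigma a_k}.$$
Then $w_0\ge a_1\ge w_1\ge\dots\ge a_P$ and $Ta_P=1/\sigma$.

Work in $\mathbb R\times\mathbb R\times(\mathbb R^2)^P$, with unspecified coordinates equal to zero. Layer 0 is a single arm, called key 0, with second coordinate 1. For $1\le k\le P$, layer $k$ has $B$ arms. Its $i$-th arm has $z_i$ in the $k$-th plane. Its first coordinate is $-a_k$ if $k<P$, and 0 if $k=P$. The stream presents the layers in the order $P,P-1,\dots,0$.

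Choose $J_1,\dots,J_P$ independently and uniformly from $\{1,\dots,B\}$, and call arm $J_k$ of layer $k$ key $k$. The parameter $\theta^k$ has first coordinate 1, and has $a_iz_{J_i}$ in plane $i$ for each $i\le k$. For $1\le k<P$, obtain $\theta^{k,+}$ from $\theta^k$ by adding $w_kz_{J_k}$ in plane $k$. Obtain $\theta^{0,+}$ from $\theta^0$ by setting the second coordinate to 1. Directly from the definitions:

- under $\theta^k$, each arm of layer $k$ other than its key has gap at least $\gamma a_k$;
- under $\theta^{k,+}$, each arm other than key $k$ has gap at least $\gamma w_k$;
- under $\theta^P$, each arm other than key $P$ has gap at least $\gamma a_P$.

*The events.* Suppose the expected regret is always at most $\rho$, where $\rho\ge1$. Put $N_{-1}=0$ and $N_k=N_{k-1}+\lceil\rho/(\delta\gamma w_k)\rceil$. Then $w_kN_k=O(\rho/\gamma)$.

For $k<P$, let $t_k$ be the moment in pass $k+1$ just before layer $k$ is read. Let $\mathcal C_0$ be the sure event, and define
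$$\mathcal D_k=\mathcal C_k\cap\{\text{fewer than }N_k\text{ pulls precede }t_k\},$$
$$\mathcal C_{k+1}=\mathcal D_k\cap\{\text{key }k+1\text{ is not stored at }t_k\}.$$
Let $H_k$ be the history stopped at $t_k$, or earlier as soon as $\mathcal D_k$ fails. The stopping rule depends only on $J_1,\dots,J_k$. This history contains at most $N_k$ pulls. At most $N_{k-1}$ of them are of key $k$, because on $\mathcal C_k$ that arm is unavailable between $t_{k-1}$ and $t_k$.

*Change of measure.* The parameters $\theta^k$ and $\theta^{k+1}$ give means that differ by at most $a_{k+1}$. By the chain rule, the KL-divergence between the corresponding laws of $H_k$ is at most
$$a_{k+1}^2N_k/2=O(\sigma\rho/\gamma).$$
The parameters $\theta^k$ and $\theta^{k,+}$ give means that differ only on layer $k$, and by at most $w_k$. The divergence from the first law of $H_k$ to the second is zero for $k=0$. For $k\ge1$ it is at most
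$$\frac{w_k^2}2\Big(N_{k-1}+\frac{\rho}{\gamma a_k}\Big)=O(\sigma\rho/\gamma).$$
If $\rho\ge c\gamma/\sigma$ we are done. Otherwise, for small $c$, Pinsker's inequality bounds both total variation distances by $\delta$.

*Induction.* Let $\mathbb P_k$ denote probability under $\theta^k$, averaged over the keys. On $\mathcal C_k\setminus\mathcal D_k$, at least $N_k-N_{k-1}$ pulls miss key $k$. Under $\theta^{k,+}$ this costs at least $\rho/\delta$, so the event has probability at most $\delta$. Hence $\mathbb P_k(\mathcal D_k)\ge\mathbb P_k(\mathcal C_k)-2\delta$.

Under $\theta^k$ the history is independent of $J_{k+1}$. So key $k+1$ is stored at $t_k$ with probability at most $m/B=\delta$. Changing measure to $\theta^{k+1}$ gives
$$\mathbb P_{k+1}(\mathcal C_{k+1})\ge\mathbb P_k(\mathcal C_k)-4\delta.$$
Thus $\mathbb P_P(\mathcal C_P)\ge1/2$. On $\mathcal C_P$, key $P$ is lost in the last pass after fewer than $N_{P-1}$ pulls. Therefore
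$$\rho\ge\gamma a_P(T-N_{P-1})/2.$$
Since $\gamma a_PN_{P-1}\le\gamma w_{P-1}N_{P-1}=O(\rho)$, we conclude that $\rho=\Omega(\gamma Ta_P)=\Omega(T^{\alpha_{2P-1}}/m^2)$. ∎
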